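# Triangle-Packing Bounds for Correlation Clustering and Max-Cut Without Listing the Triangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional triangle packings certify the quality of solutions for correlation clustering and max-cut. Lüderssen, Bercea and Neumann compute such certificates in time $O(\alpha m\log^2 n/\varepsilon^2)$ on graphs with $n$ vertices, $m$ edges and arboricity $\alpha$. In the worst case, their algorithm and the best general LP solvers need time of order $m^{3/2}$, because they read every triangle. We break this barrier with a randomized algorithm that $(1+\varepsilon)$-approximates both the packing LP and the covering LP in time $\tilde O(\min\{\alpha m/\varepsilon^2,\ m^{1.407}/\varepsilon^{7/3},\ n^{2.372}/\varepsilon^3\})$. We prove that the best possible exponent of $m$ equals that of all-edges triangle detection. Finally, on complete signed graphs we compute a $(1+\varepsilon)$-approximate packing in time near-linear in the number of positive edges, for every fixed $\varepsilon$. The previous exponent was $3/2$ here as well.

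## 1. Introduction

Correlation clustering (CC), due to Bansal et al. (2004), asks for a partition of a signed graph that violates few edge signs. Large instances are usually solved by heuristics, and a lower bound on the optimum tells us how good their output is on the instance at hand. Fractional packings of triangles provide such bounds (Veldt, 2022).

Lüderssen et al. (2026) use the multiplicative weights update (MWU) method to compute these packings for CC and Max-Cut. Their main theorem gives a fractional packing of value at least $(\mathrm{OPT}_{\mathrm{ITP}}-2)/(1+\varepsilon)$ in time $O(\alpha m\log^2 n/\varepsilon^2)$, where $\mathrm{OPT}_{\mathrm{ITP}}$ is the size of a largest integral packing. The LP has one variable per triangle, and there can be $\Theta(m^{3/2})$ triangles. No improvement to solvers for explicit LPs can avoid this cost. We therefore ask: *Can the LP be approximated polynomially faster than it can be written down?*

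**Our contributions.** We show that it can. Both of our algorithms are measured against the fractional optimum and have no additive loss.

1. On arbitrary graphs, we approximate the packing and covering LPs within $1+\varepsilon$ in time $\tilde O(\min\{\alpha m,m^{1.407},n^{2.372}\})$ for fixed $\varepsilon$. The dependence on $1/\varepsilon$ is at most cubic (Theorem 3).
2. On complete signed graphs with $m_+$ positive edges, we approximate the packing LP in time $\tilde O(m_+)$ for fixed $\varepsilon$, whatever the arboricity (Theorem 8). Here the dependence on $\varepsilon$ is of tower type. With polynomial dependence we obtain the exponent $1.407$ (Corollary 7).
3. On arbitrary graphs, approximate packing has the same exponent as deciding for every edge whether it lies in a triangle. This holds even for approximation factor $m^{o(1)}$ (Theorem 10).

These are worst-case asymptotic results, and we report no experiments.

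**Related Work.** Let $T$ be the number of triangles. They can be listed in time $O(\alpha m)$ (Chiba and Nishizeki, 1985), and a recent preprint (arXiv:2612.27091) lists them in time $\tilde O(m^{1.49992}+T)$. Given the list, the fractional optimum can be approximated in time $\tilde O(T/\varepsilon^2)$ by MWU (Fischer et al., 2025), or in randomized time $\tilde O(T/\varepsilon)$ (Allen-Zhu and Orecchia, 2019).

The closest earlier work that avoids listing is by Cao et al. (2024), who treat complete signed graphs in time $\tilde O(m_+^{3/2}/\varepsilon^7)$. Adriaens and Tatti (2026) build on that solver. We know of no earlier worst-case exponent below $3/2$ in either setting.

All-edges triangle detection is known to be equivalent to listing $m$ triangles (Duraj et al., 2020). Regularity methods were applied to packings in dense graphs by Haxell and Rödl (2001).

## 2. Preliminaries

Graphs have no isolated vertices, and $0<\varepsilon\le1$. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. Arithmetic on MWU weights has unit cost, while matrix products are charged by bit length.

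We let $\omega\ge 2$ be any constant such that $N\times N$ matrices of $B$-bit integers can be multiplied in time $\tilde O(BN^\omega)$. One may take $\omega=2.372$ (Alman et al., 2025), which gives $2\omega/(\omega+1)<1.407$. The preprint of OpenAI (2026) allows any $\omega>9/4$, which would lower this to $1.385$.

**Triangle Families.** A triangle in a signed graph is *bad* if exactly one of its edges is negative. The family $\mathcal T$ consists either of all triangles (for Max-Cut) or of all bad triangles (for CC). MinETCover asks for the fewest edges that meet every member of $\mathcal T$.

For an edge vector $y$ we write $y(t)=\sum_{e\in t}y_e$. For a multiset $X$ of triangles, the *load* $L_e(X)$ is the number of its members that contain $e$.

**Packings and Covers.** A *packing* is a vector $x\in\mathbb R_{\ge0}^{\mathcal T}$ with $\sum_{t\ni e}x_t\le1$ for every edge $e$. It is output as a list of its nonzero entries. A *cover* is a vector $y\in\mathbb R_{\ge0}^E$ with $y(t)\ge1$ for every $t\in\mathcal T$. The *value* of either is the sum of its entries. By LP duality, the largest packing and the smallest cover have the same value $\nu\ge\mathrm{OPT}_{\mathrm{ITP}}$.

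**Optimal Values and Known Tools.** The disagreements of a clustering meet every bad triangle, and the uncut edges of a cut meet every triangle. Hence a packing of value LB certifies that every clustering has at least LB disagreements, or that every cut has at most $m-\mathrm{LB}$ edges. Section 3.2 uses two published results.

**Lemma 1** (Ailon et al., 2008). *Every complete signed graph has a clustering with at most $3\nu$ disagreements.*

**Lemma 2** (Triangle removal; Ruzsa and Szemerédi, 1978; Fox, 2011). *For every $\xi>0$ there is $\zeta>0$ such that every $N$-vertex graph with at least $\xi N^2$ edge-disjoint triangles has at least $\zeta N^3$ triangles. One may take $1/\zeta$ to be a tower of twos of height $O(\log(1/\xi))$.*

All proofs are in Appendix A.

## 3. Lower Bounds for MinETCover

We give one algorithm for arbitrary graphs and one for complete signed graphs.

### 3.1. Lower Bound Through Implicit MWU Triangle Packing

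**Efficient MWU Algorithm.** Algorithm 1 maintains edge weights $w$ and a threshold $\theta$ such that $w(t)\ge\theta$ for all $t\in\mathcal T$. Each phase rounds the weights to small integer labels $a_e$. A triangle $t\in\mathcal T$ is *admissible* if $a(t)\le k$, where $k=\Theta(1/\varepsilon)$.

The phase also assigns capacities $r_e$ and asks for a *blocking packing*. This is a multiset of admissible triangles with load at most $r_e$ on every edge $e$, such that every admissible triangle has an edge $e$ of load exactly $r_e$.

The oracle finds a blocking packing by sampling. Given a subgraph $H$ and a vertex coloring $h:V\to\mathbb Z_q$, let $S$ be the set of admissible triangles of $H$ whose three colors sum to zero. The subroutine Witnesses$(H,a,h)$ returns a set $S'\subseteq S$ that includes every triangle which is the only member of $S$ on one of its edges.

**Algorithm 1** MWU with a Sampled Blocking Oracle

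```
Function MWU(ε):
  k ← ⌈14/ε⌉,  θ ← 3,  X ← ∅       (always w_e = (1+1/k)^{L_e(X)})
  while θ < m^k do                                      (a phase)
    record the vector w/θ
    a_e ← min{⌊k·w_e/θ⌋, k+1}  for all e
    r_e ← least integer r ≥ 1 with w_e·((1+1/k)^r − 1) ≥ θ/(3k)
    X ← X + BlockingPacking(a, r)
    θ ← (1 + 1/(3k))·θ
  return X / max_e L_e(X) and the recorded vector of least value
         (two zero vectors if X = ∅)

Function BlockingPacking(a, r):
  R ← max_e r_e
  repeat 3⌈log₂(R+1)⌉ times                             (a pass)
    c_e ← ⌈r_e/2⌉ for all e,  P ← ∅
    for Δ = 2^⌈log₂ n⌉, ..., 4, 2, 1 do
      repeat Θ(log(nk)) times                           (a round)
        H ← {e : L_e(P) < c_e}
        choose h : V → Z_{6Δ} uniformly at random
        S' ← Witnesses(H, a, h)
        add to P every t ∈ S' with L_e(S') ≤ c_e for all e ∈ t
    r_e ← r_e − L_e(P) for all e
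  return the sum of the multisets P over all passes
```

**Guarantees and Overview of the Analysis.** Our main result is the following.

**Theorem 3.** *W.h.p., Algorithm 1 returns a packing of value at least $\nu/(1+\varepsilon)$ and a cover of value at most $(1+\varepsilon)\nu$ in time*
$$\tilde O\left(\min\left\{\frac{\alpha m}{\varepsilon^2},\ \frac{m^{2\omega/(\omega+1)}}{\varepsilon^{7/3}},\ \frac{n^\omega}{\varepsilon^3}\right\}\right).$$
*The packing is feasible for every outcome of the random choices.*

The zero-sum rule has two useful properties. First, the colors of an edge's endpoints determine the color of the third vertex. The search therefore splits into small matrix products.

**Lemma 4.** *W.h.p., a call to Witnesses takes time $\tilde O(\min\{\alpha m,\ k^{1/3}m^{2\omega/(\omega+1)},\ kn^\omega\})$. Alternatively, it reduces in time $\tilde O(k^3m)$ to $O(k^3\log n)$ instances of all-edges triangle detection with at most $6m$ edges each.*

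Second, distinct triangles are sampled pairwise independently, even when they share an edge. This is enough to make progress on all edges at once.

**Lemma 5.** *Suppose that $1\le r_e\le(nk)^{O(1)}$ for all $e$, and that every admissible triangle has an edge of capacity $1$. Then BlockingPacking uses $O(\log^3(nk))$ rounds and returns a blocking packing with probability $1-(nk)^{-c}$, for any desired constant $c$.*

The capacities in the outer loop are chosen so that this hypothesis holds.

**Lemma 6.** *Let $\mathcal T$ be any nonempty family of triangles, and suppose that every oracle call returns a blocking packing. Then MWU has $O(k^2\log m)$ phases, and each satisfies the hypothesis of Lemma 5. It returns a packing and a cover whose values differ by a factor of at most $1+\varepsilon$.*

In a complete signed graph, most negative edges need not be stored.

**Corollary 7.** *For a complete signed graph given by its $m_+$ positive edges, the guarantees of Theorem 3 can be achieved in time $m_+^{2\omega/(\omega+1)}\,\mathrm{poly}(\log n,1/\varepsilon)$. The cover is returned with one default value for all unlisted pairs.*

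**Comparison to Existing MWU Algorithms.** The outer loop follows Garg and Könemann (2007), with the phases of Fleischer (2000). Blocking steps within MWU appear in Awerbuch et al. (2012) and Cao et al. (2024). Sampling triangles through vertex colors is due to Pagh and Tsourakakis (2012), who keep monochromatic triangles, and our use of pairwise independence is in the style of Luby (1986).

Lemma 4 uses three standard devices: the degree split of Alon, Yuster and Zwick (1997), weights encoded as exponents (Alon, Galil and Margalit, 1997), and recovery of unique witnesses (Seidel, 1995). What is new is an oracle that needs only polylogarithmically many unique-witness computations.

Our gain is polynomial when triangles are plentiful and $\varepsilon$ is not too small. For small arboricity or polynomially small $\varepsilon$, listing followed by a general solver can be as fast or faster. Also, our algorithm is randomized, whereas that of Lüderssen et al. is deterministic.

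### 3.2. Lower Bound Through Wedge Sampling

Now let the signed graph be complete and given by its positive edges. Let $d(v)$ be the positive degree of $v$. We drop vertices with $d(v)=0$, here and in Corollary 7. The *center* of a bad triangle is the vertex shared by its two positive edges.

**Algorithm 2** Lower Bound Through Wedge Sampling

```
λ ← ⌈f₀(ε)·ln n⌉,  S ← ∅            (f₀ is defined in Appendix A.3)
for every vertex v, repeat λ·d(v) times
  draw positive neighbors u, w of v independently and uniformly
  if u ≠ w and uw is negative, add the triangle uvw to S
return a (1+ε/4)-approximate packing of the explicit family S
```

**Theorem 8.** *Algorithm 2 runs in time $f(\varepsilon)\,m_+\log^{O(1)}n$, where $f(\varepsilon)$ is at most a tower of twos of height $O(\log(2/\varepsilon))$. It always returns a feasible packing, and w.h.p. its value is at least $\nu/(1+\varepsilon)$.*

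The error is multiplicative even when $\nu$ is much smaller than $m_+$. Cao et al. (2024) give evidence that their maximal-packing subroutine needs time $m_+^{3/2-o(1)}$ without fast matrix multiplication. Algorithm 2 uses neither that subroutine nor matrix multiplication.

The proof rests on a removal lemma that holds at every density. Give a bad triangle with center $v$ the *mass* $1/d(v)$, and write $\mu(\cdot)$ for total mass. Given an edge vector $y$, call a bad triangle *violated* if $y(t)<1$.

**Lemma 9.** *For every $\gamma\in(0,1]$ and integer $q\ge1$ there is $\eta>0$ with the following property. In a complete signed graph, let $y$ take values in $\{0,1/q,\dots,1\}$. Let $F$ be the set of disagreements of a clustering, and let $Z=F\cup\operatorname{supp}(y)$. If $M$ is a set of at least $\gamma|Z|$ edge-disjoint violated triangles, then the set $\mathcal V$ of all violated triangles has $\mu(\mathcal V)\ge\eta|M|$.*

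Theorem 8 follows by a union bound over cheap covers, an argument used for matchings by Assadi (2024). The proof of Lemma 9 treats near-cliques separately, as is common in CC algorithms (see Assadi and Wang, 2022).

## 4. Equivalence with All-Edges Triangle Detection

*All-edges triangle detection* asks, for every edge of a graph, whether it lies in a triangle. Its classical running time is $\tilde O(m^{2\omega/(\omega+1)})$ (Alon, Yuster and Zwick, 1997). We show that any polynomial improvement for this problem transfers to triangle packing, and conversely.

**Theorem 10.** *Fix $c\ge1$ and either choice of $\mathcal T$. For randomized algorithms on arbitrary graphs, the following are equivalent.*

1. *All-edges triangle detection can be solved in time $m^{c+o(1)}$.*
2. *A $(1+\varepsilon)$-approximate packing and cover can be computed in time $m^{c+o(1)}\mathrm{poly}(1/\varepsilon)$.*
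3. *A packing of value at least $(\mathrm{OPT}_{\mathrm{ITP}}-2)/m^{o(1)}$ can be computed in time $m^{c+o(1)}$.*

In particular, extending Theorem 8 to incomplete graphs would give an almost-linear algorithm for all-edges triangle detection.

## 5. Conclusion

Near-optimal triangle-packing certificates can be computed without reading all triangles. On arbitrary graphs their exponent is that of all-edges triangle detection. On complete signed graphs it is $1$ for every fixed accuracy. We leave open whether $f(\varepsilon)$ in Theorem 8 can be made polynomial, and whether Theorem 3 can be derandomized.

## A. Omitted Proofs from the Main Text

### A.1. Proof of Theorem 3

#### A.1.1. Proof of Lemma 4

Identify $V$ with $\{1,\dots,n\}$ and let $q=6\Delta$. For each edge $uv$ of $H$, we compute the number and the sum of the vertices $x$ with $uvx\in S$. If the number is $1$, the sum identifies the triangle. Listing all triangles does this in time $\tilde O(\alpha m)$.

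**Dense graphs.** Consider the triangles inside a set of $N$ vertices that is chosen independently of $h$. Let $V_i$ be its color classes. By a Chernoff bound, all classes have size $O(N/q+\log(nk))$ with probability $1-(nk)^{-c}$.

Fix $\ell=O(\log n)$ with $2^\ell>n^2$. For every ordered pair of nonempty classes $V_i,V_j$, form a matrix $A$ indexed by $V_i\times V_{-i-j}$ and a matrix $B$ indexed by $V_{-i-j}\times V_j$. An entry is $2^{\ell a_e}$ if the corresponding pair $e$ is an edge of $H$, and $0$ otherwise.

In base $2^\ell$, digit $s$ of $(AB)_{uv}$ counts the common neighbors $x\in V_{-i-j}$ with $a_{ux}+a_{xv}=s$. If we first multiply column $x$ of $A$ by $x$, that digit gives their sum instead. No carries occur. We add the digits with $s\le k-a_{uv}$. For bad triangles, we do this separately for each sign pattern of $(ux,xv)$ and keep the patterns that make $uvx$ bad.

Entries have $O(k\log n)$ bits. Since $\omega\ge2$, the total time is
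$$\tilde O\big(k\cdot\min\{q,N\}^2\,(N/q+1)^\omega\big)=\tilde O(kN^\omega).$$
Taking $N=n$ gives the third bound.

**Sparse graphs.** Triangles with a vertex of degree at most $D$ can be enumerated in time $\tilde O(mD)$. All other triangles lie among at most $2m/D$ vertices, where we use the dense method. With $D=(km^{\omega-1})^{1/(\omega+1)}$, both parts take time $\tilde O(k^{1/(\omega+1)}m^{2\omega/(\omega+1)})$. Finally, $1/(\omega+1)\le1/3$.

**Reduction to detection.** The *type* of an edge is its label together with its sign. There are $O(k^3)$ ordered triples of types that make a triangle admissible. For each of them, build a graph with a separate tripartite piece for each $(i,j)\in\mathbb Z_q^2$. The parts of this piece are copies of $V_i,V_j,V_{-i-j}$, and its three sides hold the edges of $H$ of the three prescribed types. Isolated vertices are omitted.

An oriented edge and a side determine the piece, so the graph has at most $6m$ edges. For each bit position, run detection with the third parts restricted to vertices having that bit set. Taking the OR over the type triples gives that bit of every unique witness. We verify the resulting candidates and keep those in $S$. ∎

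#### A.1.2. Proof of Lemma 5

Fix a pass. An edge receives load in a round only if its load is at most $c_e-1$, and it then receives at most $c_e$. Thus any positive load is at most $2c_e-1\le r_e$, and capacities are respected.

Call an admissible triangle *live* if all its edges are in $H$. Let $\deg(e)$ count the live triangles on $e$. It never increases during the pass. Every live triangle has an edge with $c_e=1$, namely its edge of original capacity $1$.

**Claim 11.** *Suppose $\deg(e)\le\Delta c_e$ for all $e$ when the rounds for $\Delta$ begin. When they end, $\deg(e)\le\Delta c_e/2$ for all $e$, with probability $1-(nk)^{-c}$.*

*Proof.* Condition on all earlier rounds. Each live triangle $t$ belongs to $S$ with probability $1/(6\Delta)$. These events are pairwise independent, because each of two distinct triangles has a vertex outside the other.

Given $t\in S$, the expected number of other members of $S$ on an edge $f\in t$ is therefore at most $c_f/6$. By Markov's inequality and a union bound, with conditional probability at least $1/2$ we have $L_f(S)\le c_f$ for all $f\in t$. In that case $t$ is alone on its edge with $c_f=1$, so it belongs to $S'$ and is added to $P$. Hence each live triangle is added with probability at least $1/(12\Delta)$.

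Suppose $\deg(e)>\Delta c_e/2$, and let $Y$ be the load that $e$ receives in this round. Then $0\le Y\le c_e$ and $\mathbb E Y\ge c_e/24$, so $\Pr[Y\ge c_e/48]\ge1/48$. After $48$ such successes, $e$ has left $H$ and its degree is zero. Hence its degree stays above $\Delta c_e/2$ for all $\Theta(\log(nk))$ rounds only with probability polynomially small in $nk$. A union bound over the edges finishes the proof. ∎

The hypothesis of the claim holds initially, since $\Delta\ge n$ and edges with $c_e=0$ have degree zero. After $\Delta=1$, every edge with $c_e=1$ has degree zero, so no live triangle remains.

Now consider an admissible triangle whose three residual capacities are positive at the start of a pass. At the end it is not live, so one of them has dropped from $r_e$ to at most $\lfloor r_e/2\rfloor$. The sum of their bit lengths thus decreases in every pass. It starts at no more than $3\lceil\log_2(R+1)\rceil$, so one of the capacities reaches zero. There are $O(\log(nk))$ passes, each with $O(\log^2(nk))$ rounds. ∎

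#### A.1.3. Proof of Lemma 6

We first show that $w(t)\ge\theta$ for all $t\in\mathcal T$ between phases. Initially $w(t)=3=\theta$. If $w(t)<(1+1/(3k))\theta$ at the start of a phase, then $a(t)<k+1/3$, so $t$ is admissible. One of its edges then receives load $r_e$ and gains weight at least $\theta/(3k)$. This preserves the invariant.

It follows that every recorded vector is a cover. Moreover, the heaviest edge of any $t\in\mathcal T$ has $w_e\ge\theta/3$, and hence $r_e=1$. Since $w_e\ge1$ and $\theta<m^k$, all capacities are $O(k^2\log m)$. The number of phases is also $O(k^2\log m)$.

Let $\beta$ be the value of the returned cover and let $W=\sum_e w_e$. Throughout each phase, $W\ge\beta\theta$. Insert the triangles of a phase into $X$ one at a time. An admissible triangle $t$ starts the phase with $w(t)\le(1+3/k)\theta$. Just before it is inserted, each of its edges has received load at most $r_e-1$ in this phase, and so has gained less than $\theta/(3k)$. At that moment,
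$$w(t)\le(1+4/k)\theta. \tag{1}$$
The insertion increases $W$ by $w(t)/k\le(1+4/k)W/(k\beta)$. Initially $W=m$, and at the end $W\ge\theta\ge m^k$. Therefore
$$|X|\ge\frac{\beta k(k-1)\ln m}{1+4/k}.$$

By (1), every final weight is at most $(1+1/k)(1+4/k)m^k\le m^{k+1}$. Since $\ln(1+1/k)\ge1/(k+1)$, every load is at most $(k+1)^2\ln m$. The returned packing thus has value at least
$$\beta\cdot\frac{1-1/k}{(1+4/k)(1+1/k)^2}\ \ge\ \beta(1-7/k)\ \ge\ \frac{\beta}{1+\varepsilon}.\qquad∎$$

**Putting Everything Together.** If $\mathcal T$ is empty, the zero vectors are correct. Otherwise, by Lemmas 5 and 6 and induction over the phases, w.h.p. all oracle calls succeed. The two returned values then enclose $\nu$ and differ by a factor of at most $1+\varepsilon$. There are $\tilde O(k^2)$ rounds, each costing $\tilde O(m)$ plus one call to Witnesses, so Lemma 4 gives the running time. Dividing by the maximum load makes the packing feasible in every execution. ∎

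### A.2. Proof of Corollary 7

Run Algorithm 1 with $m=\binom n2$. Call a pair *explicit* if it is positive or belongs to a triangle chosen so far, including in the current phase. Loads are $O(k^2\log n)$ and every bad triangle has a positive edge. Hence there are $O(k^2m_+\log n)$ explicit pairs. All other pairs have weight $1$, have a common label $a_0$ and a common capacity, and belong to $H$.

The heaviest edge of a bad triangle can be chosen explicit. The proof of Lemma 5 needs unique witnesses only on this edge. It therefore suffices to compute the counts and sums of Lemma 4 for explicit pairs $uv$.

Triangles with three explicit pairs are handled as before. In any other triangle $uvx$, the edge $uv$ is positive and, up to exchanging $u$ and $v$, the edge $ux$ is positive and $vx$ is not explicit. To account for these, first count and sum all positive $H$-neighbors $x\ne v$ of $u$ with
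$$h(x)=-h(u)-h(v)\quad\text{and}\quad a_{ux}\le k-a_{uv}-a_0.$$
This uses prefix sums over adjacency lists sorted by color and label. Then subtract the contribution of those $x$ for which $vx$ is explicit. That contribution is a sum over triangles of the explicit graph. The method of Lemma 4 computes it when we allow every explicit pair in position $vx$ and give it the label $a_0$.

Each of the $\tilde O(k^2)$ rounds thus costs $m_+^{2\omega/(\omega+1)}\mathrm{poly}(k,\log n)$. ∎

### A.3. Proof of Theorem 8

#### A.3.1. Proof of Lemma 9

Every bad triangle contains a pair of $F$, so $|M|\le|Z|$. It suffices to prove $\mu(\mathcal V)\ge\eta|Z|$ for nonempty $Z$. Set
$$g=\frac{\gamma}{5q^3},\qquad C=\frac8g,\qquad \delta=\Big(\frac g{1120}\Big)^2,\qquad \rho=\frac{g\delta}3,\qquad \kappa=\frac\rho4 .$$
Note that $\kappa\le g/8$ and $2C\kappa\le\sqrt\delta$.

Write each triangle of $M$ as $(u,v,w)$, with center $v$ and $y_{vw}\le y_{uv}$. Then $y_{vw}<1/2$. Keep only the triangles with the most frequent triple $(y_{uv},y_{vw},y_{uw})$. At least $5g|Z|$ remain. Steps 1–4 below each discard at most $g|Z|$ more, and $M$ always denotes the current set.

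Let $z(x)$ be the number of $Z$-pairs at a vertex $x$. Let $N[x]$ consist of $x$ and all vertices joined to it by a positive edge or a $Z$-pair. Put $b(x)=|N[x]|\ge d(x)$. A pair outside $Z$ has $y$-value zero, and it is positive exactly when it lies inside a cluster. Hence, if $x$ is in the cluster $K$,
$$b(x)\le|K|+z(x). \tag{2}$$

**Step 1: Pairs of large mass.** The mass of a pair is the total mass of the violated triangles containing it. If more than $g|Z|$ members of $M$ have a pair of mass above $\kappa$, then $\mu(\mathcal V)\ge\kappa g|Z|/3$ and we are done. Otherwise, discard these members.

Now let $xx'$ be a positive edge of a member of $M$. Let $R$ be any set of positive neighbors $p$ of $x$ with $y_{xx'}+y_{xp}<1$. Each $p\in R\setminus N[x']$ gives a violated triangle on $xx'$ with center $x$. Therefore
$$|R\setminus N[x']|\le\kappa\, b(x). \tag{3}$$

**Step 2: Balancing $v$ and $w$.** Call a positive edge *short* if its $y$-value is below $1/2$. Let $\sigma(x)$ count the short edges at $x$, so that $b(x)\le1+\sigma(x)+z(x)$. Discard $(u,v,w)$ if some $x\in\{v,w\}$ has $\sigma(x)<gz(x)/2$. The edges $vw$ are short and distinct, so at most $\sum_xgz(x)/2=g|Z|$ triangles are discarded.

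Take a remaining triangle and let $\{x,x'\}=\{v,w\}$. Since $\sigma(x)\ge1$, we have $b(x)\le4\sigma(x)/g$. Applying (3) to the short neighbors of $x$ gives $b(x')\ge\sigma(x)-\kappa b(x)\ge gb(x)/8$. Thus
$$b(v)\le Cb(w)\quad\text{and}\quad b(w)\le Cb(v). \tag{4}$$

**Step 3: Near-cliques.** For a cluster $K$ of size $s$, let $z(K)=\sum_{x\in K}z(x)$. Call $K$ *clean* if $z(K)\le\delta s^2$. The *core* of a clean cluster is $K^\circ=\{x\in K:z(x)<s/10\}$.

**Claim 12.** *If $K$ is clean, at most $560\sqrt\delta\,z(K)$ members $(u,v,w)$ of $M$ have $v$ or $w$ in $K^\circ$.*

*Proof.* Every bad triangle meeting $K$ has an $F$-pair with an endpoint in $K$. Otherwise it would have either no negative edge or at least two. So we may assume $z(K)\ge1$, which gives $\sqrt\delta s\ge1$.

Let $U$ consist of $K\setminus K^\circ$ and of the vertices outside $K$ that have at least $s/10$ $Z$-pairs into $K$. Then $|U|\le20z(K)/s\le20\delta s$.

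We first show that no member of $M$ has an $F$-pair $xx'$ with $x\in K^\circ$ and $x'\notin U$. Suppose there were one. At least $s-20\delta s-2-s/5\ge s/2$ vertices $p\in K^\circ\setminus\{x,x'\}$ have $xp,x'p\notin Z$. Each triangle $xx'p$ is bad, with center $p$ if $x'\in K$ and center $x$ otherwise. It is violated because its $y$-value is $y_{xx'}<1$. By (2), its center has degree at most $1.1s$. So $xx'$ has mass above $1/3$, contrary to Step 1.

It follows that every triangle counted in the claim has a vertex in $U$. By edge-disjointness, at most $|U|^2/2\le200\delta z(K)$ of them have two vertices in $U$.

Each of the others consists of vertices $x\in U$, $x'\in K^\circ$ and $x''\notin U$. Group these triangles by $x$ and by the positions that $x,x',x''$ occupy in $(u,v,w)$. There are at most $6|U|$ groups. Consider a group $\{x,x_i',x_i''\}$, $1\le i\le r$. By edge-disjointness, the $x_i'$ are distinct, and so are the $x_i''$.

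The pairs $x_i'x_i''$ are not in $F$, and they all have the same sign. Hence either all $x_i''$ lie in $K$ or none does. For all but at most $r+z(K)$ index pairs $(i,j)$, we have $x_i'\ne x_j''$ and $x_i'x_j''\notin Z$. Such a pair has that same sign and has $y$-value zero. Since all members of $M$ have the same triple of $y$-values, $\{x,x_i',x_j''\}$ is then a violated triangle.

Its center is the center of triangle $i$ or of triangle $j$, and so has degree at most $2Cs$ by (2) and (4). The pair $xx_i'$ has mass at most $\kappa$, so each $i$ admits at most $2C\kappa s$ such indices $j$. Consequently
$$r^2\le r+z(K)+2C\kappa sr\le2\sqrt\delta\,sr+\delta s^2,$$
which gives $r\le3\sqrt\delta s$. All groups together contain at most $18\sqrt\delta s|U|\le360\sqrt\delta z(K)$ triangles. ∎

Discard these triangles for every clean cluster. This removes at most $1120\sqrt\delta|Z|=g|Z|$ triangles.

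**Step 4: Rare centers.** Let $D$ be the set of vertices that lie in no core. Every remaining triangle has $v,w\in D$. A cluster that is not clean has $|K|^2<z(K)/\delta$, and a non-core vertex $x$ of a clean cluster has $|K|\le10z(x)\le z(x)/\delta$. By (2),
$$\sum_{x\in D}b(x)\le(1+1/\delta)\cdot2|Z|\le3|Z|/\delta. \tag{5}$$
If a vertex $v$ is the center of fewer than $\rho b(v)$ members of $M$, discard all of them. By (5), this removes at most $g|Z|$ triangles. We are left with $|M|\ge g|Z|$.

**Step 5: Dense neighborhoods.** For a remaining center $v$, let $R_v=\{w:(u,v,w)\in M\text{ for some }u\}$. Then $R_v\subseteq D$ and $|R_v|\ge\rho b(v)$. For $p\in D$, define
$$M_p=\{(u,v,w)\in M:\ p\in R_v\text{ and }u,v,w\in N[p]\}.$$

Apply (3) with $x=v$ and $R=R_v$, once for $x'=u$ and once for $x'=w$. This shows that each $(u,v,w)\in M$ belongs to $M_p$ for at least $(\rho-2\kappa)b(v)=\rho b(v)/2$ vertices $p$. Each of them has $b(p)\le Cb(v)$ by (4). Hence
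$$\sum_{p\in D}\frac{|M_p|}{b(p)}\ge\frac{\rho g|Z|}{2C}.$$

Call $p$ *rich* if $|M_p|\ge\xi b(p)^2$, where $\xi=\rho g\delta/(12C)$. By (5), the other vertices contribute at most $\rho g|Z|/(4C)$ to this sum. Since $|M_p|\le b(p)^2$,
$$\sum_{p\text{ rich}}b(p)\ge\frac{\rho g|Z|}{4C}. \tag{6}$$

For a rich $p$, build a tripartite graph on three copies of $N[p]$, with the edges $u_1v_2$, $v_2w_3$, $u_1w_3$ for each $(u,v,w)\in M_p$. It has $3b(p)$ vertices and at least $\xi b(p)^2$ edge-disjoint triangles. By Lemma 2, it has at least $\zeta b(p)^3$ triangles, where $\zeta>0$ depends only on $\xi$.

The sign and $y$-value of an edge in this graph depend only on which two copies it joins. So each of its triangles gives a violated triangle of the signed graph, and each violated triangle arises at most twice. The center $v$ of such a triangle satisfies $p\in R_v$. Thus $b(v)\le Cb(p)$, and the triangle arises for at most $b(v)$ choices of $p$.

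The triangle has mass at least $1/b(v)$, so we may assign $1/b(v)^2$ of it to each such choice. Using (6),
$$\mu(\mathcal V)\ge\sum_{p\text{ rich}}\frac{\zeta b(p)^3}{2C^2b(p)^2}\ge\frac{\zeta\rho g}{8C^3}|Z|.$$
The lemma follows with $\eta=\min\{\kappa g/3,\ \zeta\rho g/(8C^3)\}$. ∎

#### A.3.2. Putting Everything Together

If there is no bad triangle, the zero packing is optimal. So assume $\nu\ge1$. Let $q=\lceil24/\varepsilon\rceil$ and $\gamma=\varepsilon/(24(q+3))$, and take $\eta$ from Lemma 9. Call $y$ *cheap* if its entries lie in $\{0,1/q,\dots,1\}$ and its value is at most $(1-\varepsilon/8)\nu$. A cheap vector is described by a multiset of at most $q\nu$ pairs, so there are at most $n^{2q\nu}$ of them.

Fix a cheap $y$ and a maximal set $M$ of edge-disjoint violated triangles. Raising $y$ to $1$ on the edges of $M$ gives a cover, so $|M|\ge\varepsilon\nu/24$. With the clustering of Lemma 1, we have $|Z|\le(q+3)\nu$. Lemma 9 therefore gives $\mu(\mathcal V)\ge\eta\varepsilon\nu/24$.

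One draw at $v$ produces a given bad triangle centered at $v$ with probability $2/d(v)^2$. Hence $S$ misses $\mathcal V$ with probability at most $\exp(-2\lambda\mu(\mathcal V))$. Set $f_0(\varepsilon)=12(2q+c)/(\eta\varepsilon)$. By a union bound, with probability at least $1-n^{-c\nu}\ge1-n^{-c}$, no cheap vector covers $S$.

Assume this event, and suppose that $S$ has a cover $y^*$ of value at most $(1-\varepsilon/4)\nu$. Put
$$y_e=\min\{1,\ \lfloor(q+3)y^*_e\rfloor/q\}.$$
The three floors on a triangle of $S$ sum to at least $q$, so $y$ covers $S$. Its value is at most $(1+\varepsilon/8)(1-\varepsilon/4)\nu$, so it is cheap, a contradiction. By duality, $S$ has a packing of value at least $(1-\varepsilon/4)\nu$. The output therefore has value at least $\nu(1-\varepsilon/4)/(1+\varepsilon/4)\ge\nu/(1+\varepsilon)$.

There are $2\lambda m_+$ draws. For the last line of Algorithm 2, apply Lemma 6 to $S$ and the edges it uses. One scan of $S$ gives a blocking packing: add each admissible triangle whose residual capacities are all positive, which saturates its edge of capacity $1$. The total time is $\tilde O(\lambda m_+/\varepsilon^2)$. Finally, $1/\xi$ is polynomial in $1/\varepsilon$, so Lemma 2 gives the stated bound on $f$. ∎

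### A.4. Proof of Theorem 10

Statement 1 implies statement 2 by Lemmas 4–6, where we amplify the detection algorithm by majority vote. Statement 2 implies statement 3 because $\nu\ge\mathrm{OPT}_{\mathrm{ITP}}$. We show that statement 3 implies statement 1.

All graphs passed to the packing algorithm below are tripartite. Making one side negative and the other two positive turns every triangle into a bad one, so the argument applies to both families.

**Maximal packings.** Let $K=m^{o(1)}$ be the approximation factor. Suppose a graph has integral optimum $p\ge1$. On three disjoint copies of it, the algorithm finds a packing of value at least $(3p-2)/K\ge p/K$.

Greedily choose a maximal edge-disjoint subset of the support. Its edges meet every triangle of the support, so it has at least $p/(3K)$ members. At least $p/(9K)$ of them lie in one copy. Taking the best of $O(\log m)$ runs achieves this w.h.p.

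Deleting the edges of these triangles lowers the integral optimum by at least their number. After $O(K\log m)$ repetitions, no triangle remains. Thus a maximal set of edge-disjoint triangles can be found in time $m^{c+o(1)}$.

**The reduction.** Take three copies $A,B,C$ of the vertex set, and join vertices in different copies if they are adjacent in the input. We must find all $AB$-edges that lie in a triangle. An $AB$-edge is *open* until a triangle on it has been found.

Call the $AC$- and $BC$-edges *side edges*. Each side edge $f$ has a counter $n_f$, initially $1$, and a *level* $\lfloor\log_2n_f\rfloor$. Choose $\Lambda=O(\log m)$ with $2^\Lambda>1+4\Lambda^2m$.

In each round, and for all $0\le i,j<\Lambda$, build a graph $H_{ij}$ with parts $A\times[2^i]$, $B\times[2^j]$ and $C$, omitting isolated vertices. Its edges are as follows.

- Each $AC$-edge $ac$ of level $i$ gives the edges $(a,x)c$ for all $x$.
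- Each $BC$-edge $bc$ of level $j$ gives the edges $(b,x')c$ for all $x'$.
- Each open edge $ab$ gives one edge $(a,x)(b,x')$, with fresh uniformly random $x$ and $x'$.

Compute a maximal set $Q$ of edge-disjoint triangles in the disjoint union of these graphs. Each member of $Q$ projects to a triangle $abc$. For each member, close $ab$ and increment $n_{ac}$ and $n_{bc}$.

Each of the $2m$ $AB$-edges is used at most $\Lambda^2$ times in total. Hence $\sum_f(n_f-1)\le4\Lambda^2m$. So all levels stay below $\Lambda$, and each round builds $\tilde O(m)$ edges.

**Number of rounds.** For each $AB$-edge that lies in a triangle, fix one such triangle, and call it *pending* while the edge is open. Consider a round that starts with $s$ pending triangles, of which $s_f$ contain the side edge $f$.

Each pending triangle has a lift to $H_{ij}$, where $i$ and $j$ are the levels of its side edges. The lifts choose their copies of $f$ independently. By a Chernoff bound, w.h.p. every copy of every side edge $f$ lies in at most $4s_f/n_f+O(\log m)$ lifts.

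Say that $f$ *grows* if $Q$ uses at least $n_f/32$ copies of it. Let $s'$ be the number of edges closed in this round, so that $|Q|\le\Lambda^2s'$. By maximality, every lift shares an edge with $Q$. At most $s'$ lifts share their $AB$-edge. Since $\sum_fs_f=2s$, the number that share a copy of a non-growing side edge is at most
$$\sum_f\frac{n_f}{32}\cdot\frac{4s_f}{n_f}+O(|Q|\log m)=\frac s4+O(s'\log^3m).$$
Thus either $s'=\Omega(s/\log^3m)$, or at least $s/2$ pending triangles have a side edge that grows.

Growth multiplies a counter by at least $33/32$, so each side edge grows at most $\Gamma=O(\log m)$ times. Give each pending triangle the potential $2\Gamma+1$ minus the total number of times its two side edges have grown. The total potential lies between $s$ and $(2\Gamma+1)s$, and in both cases above it drops by $\Omega(s/\log^3m)$.

After $O(\log^5m)$ rounds, no triangle is pending, and the closed edges are exactly the $AB$-edges that lie in triangles. The total time is $m^{c+o(1)}$. ∎
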